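# A Short Proof of the Iteration Bound for the Improved Full-Newton Step Infeasible Interior-Point Method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the iteration bound of Gu, Mansouri, Zangiabadi, Bai and Roos (J. Optim. Theory Appl. 145:271–288, 2010) for their full-Newton step infeasible interior-point method for linear optimization. The algorithm and its parameters are unchanged, and so is the assumption that some optimal pair satisfies $\|x^*+s^*\|_\infty\le\zeta$, where $\zeta$ is the scale of the starting point. The proof never estimates the search directions. It bounds each complementarity product from above by the arithmetic-geometric mean inequality, and the sum of suitably shifted products from below by orthogonality. One lemma then covers both feasibility and centering steps. As a by-product, two centering steps per main iteration suffice instead of four, and the leading constant drops from 20 to 12.

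## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We study the primal-dual pair of linear optimization problems

$$\text{(P)}\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},$$

$$\text{(D)}\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Throughout, both problems are feasible, and $\zeta>0$ satisfies

$$\|x^*+s^*\|_\infty\le\zeta \tag{1}$$

for some optimal solutions $x^*$ and $(y^*,s^*)$, which we fix. A triple $(x,y,s)$ with $x,s\ge0$ is *$\varepsilon$-optimal* if $x^Ts$, $\|b-Ax\|$ and $\|c-A^Ty-s\|$ are all at most $\varepsilon$.

Roos [1] introduced an infeasible interior-point method (IIPM) that takes only full Newton steps, and Mansouri and Roos [2] gave a simplified variant. Gu et al. [3] changed the target of the feasibility step. Under (1), they bounded the number of inner iterations by $20nL$, where

$$L:=\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon} \tag{2}$$

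and $r_b^0,r_c^0$ are the initial residuals. The simplest later analysis that we know is that of Roos [4], who used a sharper proximity lemma to obtain the bound $8nL$ for a method without centering steps.

The proofs in [3, 4] follow a common plan, which is still in use (see, e.g., [5]). They express the new proximity in terms of scaled search directions. They bound the norms of these directions by decomposing them along the null space and the row space of a scaled matrix. This in turn requires bounds on the size of the iterates and on the smallest product $x_is_i$. In addition, [3] imports a quadratic convergence theorem from [6].

We prove the theorem of [3] without scaled directions, projections or a cited convergence result. The only fact about linear optimization that we take for granted is complementary slackness. The idea is to subtract $\theta(x^*,s^*)$ from the result of the feasibility step, where $\theta$ is the update parameter. The inner product of the shifted pair can be computed exactly, and it controls both positivity and proximity.

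Two ingredients are classical. Combining $4pq\le(p+q)^2$ with a known sum of products is the usual way to analyze a *feasible* Newton step [6, 7]. Comparing an iterate with a convex combination of the starting point and an optimal solution is standard for IIPMs; see [8, Chap. 6] and [3, Lemma 4.3]. Our contribution is the shift, which makes the first device apply to an infeasible step. We are not aware of an earlier use of it for this purpose.

Section 2 proves the lemma on full Newton steps, and Section 3 recalls the algorithm. Section 4 proves the iteration bound and, for comparison with [4], applies the same lemmas to a variant without centering steps. Section 5 concludes.

## 2 Full-Newton Steps

Products, quotients and inequalities of vectors are componentwise, and $e$ is the all-one vector.

### 2.1 Proximity to the Central Path

The central path consists of the feasible triples with $xs=\mu e$ for some $\mu>0$. As in [1, 3, 6], the deviation of $x,s>0$ from this equation is measured by $\delta(x,s;\mu):=\frac12\|v-v^{-1}\|$, where $v=\sqrt{xs/\mu}$. Equivalently,

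$$4\delta(x,s;\mu)^2=\sum_{i=1}^n\frac{(x_is_i-\mu)^2}{\mu x_is_i}=\frac{x^Ts}{\mu}+\sum_{i=1}^n\frac{\mu}{x_is_i}-2n. \tag{3}$$

### 2.2 Newton Step

At a strictly feasible triple, the Newton step with target $\mu$ is defined by

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs. \tag{4}$$

The first two equations give $\Delta x^T\Delta s=0$. A solution of the homogeneous system therefore has $\sum_i s_i\Delta x_i^2/x_i=0$. Then $\Delta x=\Delta s=0$, and $\Delta y=0$ by the rank assumption. So the matrix of (4) is nonsingular whenever $x,s>0$.

In terms of $x^+=x+\Delta x$ and $s^+=s+\Delta s$, the last equation of (4) reads

$$sx^++xs^+=xs+\mu e. \tag{5}$$

The following lemma does not involve $A$, so it will apply to infeasible steps as well. We use the increasing function

$$\varphi(\eta):=\frac{\eta^2}{2(1-\eta)},\qquad 0\le\eta<1.$$

**Lemma 2.1** *Let $x,s>0$, $\mu>0$ and $\delta:=\delta(x,s;\mu)$, and let $x^+,s^+$ satisfy (5). Suppose that $u,w\in\mathbb R^n$ and $\beta\ge0$ satisfy*

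$$u\le x^+,\qquad w\le s^+,\qquad su+xw\ge0,\qquad u^Tw\ge(n-\beta)\mu.$$

*If $\eta:=\delta^2+\beta<1$, then $x^+,s^+>0$ and*

$$\delta(x^+,s^+;\mu)^2\le\frac{\delta^4+\eta^2}{4(1-\eta)}\le\varphi(\eta). \tag{6}$$

*Proof* Put $a:=(xs-\mu e)^2/(4\mu xs)$, so that $a\ge0$ and $e^Ta=\delta^2$. We have

$$0\le su+xw\le sx^++xs^+=xs+\mu e.$$

Since $(xs+\mu e)^2/(4xs)=\mu(e+a)$, the inequality $4pq\le(p+q)^2$, valid for all real $p,q$, gives

$$uw\le\mu(e+a),\qquad x^+s^+\le\mu(e+a). \tag{7}$$

Thus $h:=e+a-uw/\mu$ is nonnegative, and $e^Th\le\delta^2+\beta=\eta$. It follows that $uw/\mu\ge e-h>0$. So $u_i$ and $w_i$ have the same sign, which is positive because $su+xw\ge0$. Hence $x^+\ge u>0$ and $s^+\ge w>0$.

The vector $z:=x^+s^+/\mu$ now satisfies $e-h\le z\le e+a$. In particular $z_i\ge1-\eta$, and

$$4\delta(x^+,s^+;\mu)^2=\sum_{i=1}^n\frac{(z_i-1)^2}{z_i}\le\frac{\|a\|^2+\|h\|^2}{1-\eta}\le\frac{\delta^4+\eta^2}{1-\eta}.$$

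The second inequality in (6) holds because $\delta^2\le\eta$. ∎

The case $\beta=0$ is the classical quadratic convergence result [6, Theorem II.50].

**Corollary 2.1** *If $(x,y,s)$ is strictly feasible and $\delta:=\delta(x,s;\mu)<1$, then the full step (4) yields a strictly feasible triple with $(x^+)^Ts^+=n\mu$ and $\delta(x^+,s^+;\mu)^2\le\varphi(\delta^2)$.*

*Proof* Summing the entries of $x^+s^+=\mu e+\Delta x\Delta s$ gives $(x^+)^Ts^+=n\mu$. Apply Lemma 2.1 with $u=x^+$, $w=s^+$ and $\beta=0$. ∎

## 3 Full-Newton Step IIPM

This section recalls the method of [3].

### 3.1 Perturbed Problems

The starting point is $x^0=s^0=\zeta e$, $y^0=0$. Its residuals are $r_b^0=b-Ax^0$ and $r_c^0=c-A^Ty^0-s^0$. For $0\le\nu\le1$, replacing $b$ by $b-\nu r_b^0$ and $c$ by $c-\nu r_c^0$ gives perturbed problems $(\mathrm P_\nu)$ and $(\mathrm D_\nu)$, with equality constraints

$$Ax=b-\nu r_b^0,\qquad A^Ty+s=c-\nu r_c^0. \tag{8}$$

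Corollary 2.1 applies to each of these pairs.

Let $\mathcal F_\nu$ be the set of pairs $(x,s)$, of any sign, that satisfy (8) for some $y$. Then $(x^0,s^0)\in\mathcal F_1$ and $(x^*,s^*)\in\mathcal F_0$. By linearity, for $0\le\lambda\le1$,

$$(x,s)\in\mathcal F_\nu\ \Longrightarrow\ \lambda(x,s)+(1-\lambda)(x^*,s^*)\in\mathcal F_{\lambda\nu}. \tag{9}$$

Since the null space and the row space of $A$ are orthogonal,

$$(x,s),(\bar x,\bar s)\in\mathcal F_\nu\ \Longrightarrow\ (x-\bar x)^T(s-\bar s)=0. \tag{10}$$

### 3.2 An Iteration of the Algorithm

The parameters are always linked by $\mu=\nu\zeta^2$. A main iteration starts from a solution of (8) with $x,s>0$, and passes to $\nu^+=(1-\theta)\nu$ and $\mu^+=(1-\theta)\mu$. It first takes a *feasibility step*, defined by

$$A\Delta^fx=\theta\nu r_b^0,\qquad A^T\Delta^fy+\Delta^fs=\theta\nu r_c^0,\qquad s\Delta^fx+x\Delta^fs=\mu^+e-xs. \tag{11}$$

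This system has the same matrix as (4). The vectors $x^f=x+\Delta^fx$ and $s^f=s+\Delta^fs$ satisfy

$$(x^f,s^f)\in\mathcal F_{\nu^+},\qquad sx^f+xs^f=xs+\mu^+e. \tag{12}$$

The iteration then takes *centering steps* (4) with target $\mu^+$ until the proximity is at most $\tau$. A step of either kind counts as one *inner iteration*.

### 3.3 Algorithm

**Algorithm 1** (Gu et al. [3]) Given $\varepsilon>0$, $\theta\in(0,1)$ and $\tau>0$:

- **Step 0.** Set $(x,y,s):=(\zeta e,0,\zeta e)$, $\mu:=\zeta^2$ and $\nu:=1$.
- **Step 1.** Take the full feasibility step (11).
- **Step 2.** Multiply $\mu$ and $\nu$ by $1-\theta$.
- **Step 3.** Take the full centering step (4).
- **Step 4.** Return to Step 3 if $\delta(x,s;\mu)>\tau$.
- **Step 5.** Stop if $(x,y,s)$ is $\varepsilon$-optimal. Otherwise return to Step 1.

## 4 Analysis of the Algorithm

### 4.1 Feasibility Step

Let $(x,s)\in\mathcal F_\nu$, where $x,s>0$, $0<\nu\le1$ and $\mu=\nu\zeta^2$. The effect of the feasibility step is governed by the nonnegative number

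$$\sigma:=s^Tx^*+x^Ts^*.$$

**Lemma 4.1** *One has $\sigma\le x^Ts+n\mu$.*

*Proof* Put $\bar x:=\nu\zeta e+(1-\nu)x^*$ and $\bar s:=\nu\zeta e+(1-\nu)s^*$. By (9), $(\bar x,\bar s)\in\mathcal F_\nu$. By (1), $x^*\le\bar x\le\zeta e$ and $s^*\le\bar s\le\zeta e$. Since $x_i^*s_i^*=0$, one of $\bar x_i,\bar s_i$ equals $\nu\zeta$, and so $\bar x_i\bar s_i\le\nu\zeta^2=\mu$. Now (10) gives

$$\sigma\le s^T\bar x+x^T\bar s=x^Ts+\bar x^T\bar s\le x^Ts+n\mu.\qquad∎$$

**Lemma 4.2** *The vectors $u:=x^f-\theta x^*$ and $w:=s^f-\theta s^*$ satisfy $u\le x^f$, $w\le s^f$ and*

$$su+xw\ge(\mu^+-\theta\sigma)e,\qquad u^Tw=(1-\theta)\left(n\mu^++\theta x^Ts-\theta\sigma\right).$$

*Proof* The bounds $u\le x^f$ and $w\le s^f$ hold because $x^*,s^*\ge0$. By (12),

$$su+xw=xs+\mu^+e-\theta(sx^*+xs^*).$$

The entries of $sx^*+xs^*$ are nonnegative and sum to $\sigma$. This gives the lower bound on $su+xw$, and also $s^Tu+x^Tw=x^Ts+n\mu^+-\theta\sigma$.

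By (9) and (12), both $(1-\theta)(x,s)+\theta(x^*,s^*)$ and $(x^f,s^f)$ lie in $\mathcal F_{\nu^+}$. So (10) says that $u-(1-\theta)x$ is orthogonal to $w-(1-\theta)s$. Expanding this relation gives

$$u^Tw=(1-\theta)\left(s^Tu+x^Tw-(1-\theta)x^Ts\right)=(1-\theta)\left(n\mu^++\theta x^Ts-\theta\sigma\right).\qquad∎$$

### 4.2 A Main Iteration

We use the parameter values of [3] and show that the following property holds at the start of every main iteration:

$$(x,s)\in\mathcal F_\nu,\qquad x,s>0,\qquad x^Ts=n\mu,\qquad\delta(x,s;\mu)\le\tau. \tag{13}$$

The starting point has this property, with $\delta=0$.

**Lemma 4.3** *Let $\theta=1/(4n)$ and $\tau=1/16$. A main iteration that starts from (13) keeps $x$ and $s$ positive, and restores (13) after at most two centering steps. The first main iteration takes only one centering step.*

*Proof* Put $\beta:=\theta\sigma/\mu$. Lemma 4.1 gives $\beta\le2n\theta=1/2$. Since $x^Ts=n\mu$ and $\theta\le1/4$, Lemma 4.2 gives

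$$su+xw\ge(1-\theta-\beta)\mu e\ge0,\qquad u^Tw=(n-\beta)\mu^+.$$

Next, write $\delta_0:=\delta(x,s;\mu)$. By (3), $\sum_i\mu/(x_is_i)=n+4\delta_0^2$. Using (3) again with $\mu^+$, we get

$$\delta(x,s;\mu^+)^2=(1-\theta)\delta_0^2+\frac{n\theta^2}{4(1-\theta)}\le\frac1{256}+\frac1{16(4n-1)}<\frac1{24}. \tag{14}$$

By (12), Lemma 2.1 therefore applies to the feasibility step, with target $\mu^+$ and $\eta<\frac1{24}+\frac12=\frac{13}{24}$. It shows that $x^f,s^f>0$ and

$$\delta(x^f,s^f;\mu^+)^2\le\varphi\left(\tfrac{13}{24}\right)=\tfrac{169}{528}<\tfrac13.$$

By Corollary 2.1, the centering steps preserve strict feasibility for the new perturbed pair and make the gap equal to $n\mu^+$. Two of them suffice, because

$$\varphi\left(\tfrac13\right)=\tfrac1{12},\qquad\varphi\left(\tfrac1{12}\right)=\tfrac1{264}<\tau^2.$$

At least one is always taken, so (13) is restored.

In the first main iteration, $\sigma=\zeta e^T(x^*+s^*)\le n\mu$. Then $\beta\le1/4$ and $\eta<1/3$. The squared proximity is thus at most $1/12$ after the feasibility step, and one centering step suffices. ∎

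### 4.3 Complexity Analysis

It remains to count the steps.

**Theorem 4.1** *Let (P) and (D) be feasible, and let $\zeta>0$ satisfy $\|x^*+s^*\|_\infty\le\zeta$ for some optimal solutions $x^*$ and $(y^*,s^*)$. Then Algorithm 1, with $\theta=1/(4n)$ and $\tau=1/16$, is well defined and returns an $\varepsilon$-optimal solution. Its number $N$ of inner iterations satisfies*

$$N\le\max\left\{2,\ 20n\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}\right\}.$$

*Moreover, $N<12nL+2$ whenever the logarithm $L$ in (2) is positive.*

*Proof* By Lemma 4.3 and induction, all steps are defined and (13) holds after each main iteration. After $k$ main iterations we have $\nu=(1-\theta)^k\le\exp(-k\theta)$. The gap is then $\nu n\zeta^2$, and the residuals are $\nu r_b^0$ and $\nu r_c^0$. So the test in Step 5 succeeds if $k\ge4nL$.

Let $K$ be the number of main iterations performed. Lemma 4.3 gives $N\le2+3(K-1)$. If $K=1$, then $N=2$ and both claims hold. If $K\ge2$, the test failed after iteration $K-1$, so $1\le K-1<4nL$. Hence $N<12nL+2$, and also $N\le5(K-1)<20nL$. ∎

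**Remark 4.1** Theorem 4.1 of [3] states the bound as $20nL$, ignoring rounding. Algorithm 1 cannot stop before its second inner iteration, so the maximum with 2 is necessary. Whenever $20nL\ge2$, the bound above is exactly the one in [3].

### 4.4 Omitting the Centering Steps

This subsection is not needed for Theorem 4.1. That centering steps can be dispensed with is due to Roos [4]. The lemmas above give a result of the same kind, with leading constant 6 in place of 8.

**Proposition 4.1** *Assume (1) and $L>0$. With Steps 3 and 4 deleted and $\theta=1/(6n)$, Algorithm 1 returns an $\varepsilon$-optimal solution after at most $\lceil6n(L+\log\frac{10}9)\rceil$ steps.*

*Proof* We show by induction that $x,s>0$, that $\delta(x,s;\mu)^2\le1/10$, and that $x^Ts=(n+t)\mu$ for some $t\le1/9$. This holds initially. Suppose that it holds before a step. The computation in (14), now with $t$ included, gives

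$$\delta(x,s;\mu^+)^2=(1-\theta)\delta(x,s;\mu)^2+\frac{n\theta^2+t\theta(2-\theta)}{4(1-\theta)}\le\frac{1-\theta}{10}+\frac{7\theta}{60}<\frac19.$$

By Lemma 4.1, $\theta\sigma\le3n\theta\mu<\mu^+$ and $x^Ts-\sigma\ge-n\mu$. So Lemma 4.2 yields $su+xw\ge0$ and

$$u^Tw\ge(1-\theta)(n\mu^+-\theta n\mu)=\left(n-\tfrac13\right)\mu^+.$$

Lemma 2.1 now applies with $\beta=1/3$ and $\eta<4/9$. It gives $x^f,s^f>0$, and the first bound in (6) gives $\delta(x^f,s^f;\mu^+)^2\le17/180<1/10$. Summing (7) gives $(x^f)^Ts^f\le(n+\frac19)\mu^+$, which completes the induction.

The gap is therefore always at most $\frac{10}9\nu n\zeta^2$, and the residuals are $\nu r_b^0$ and $\nu r_c^0$. Since $\nu\le\exp(-k\theta)$ after $k$ steps, the bound follows. ∎

## 5 Concluding Remarks

The analysis treats the two kinds of steps in Algorithm 1 alike. Let $\delta$ be the proximity to the target before a step. After a centering step, the squared proximity is at most $\varphi(\delta^2)$. After a feasibility step, with the parameters used here, it is at most $\varphi(\delta^2+2n\theta)$. The whole cost of infeasibility is the term $2n\theta$, which comes from two applications of the orthogonality relation (10).

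This term is also what restricts the argument to $\theta$ of order $1/n$. We have shortened the proof and lowered the constants, but the order $O(nL)$ of the bound is unchanged.
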